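# Isotopy and Concordance Classify Transitions Between Position-Based Barrier Functions for the Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perception-based safety filters replace an old safe set by a new one through a time-varying barrier function. We determine which replacements are possible for a double integrator with unconstrained input. The sets are compact and smooth, and the barrier depends on time and position and is enforced by the standard higher-order construction. Some transition keeps all certified states certified, along trajectories that depend continuously on the initial data, if and only if the old set is *isotopic* into the new set within the free space. Some transition satisfies the usual pointwise feasibility condition robustly if and only if the old set is *concordant* into the new set. These relations differ in three dimensions. Both results follow from conditions on one scalar at the critical points of the barrier, and neither assumes that these points are nondegenerate. For a nonholonomic ground robot, the first requirement prevents the safe set from losing any interior point. Finally, one thin pole can defeat both requirements for the soft-maximum barrier function on a planar double integrator, for every window length and gain.

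## I. Introduction

Control barrier functions (CBFs) enforce safety through an inequality on the control [1], and higher-order CBFs extend this approach to position constraints on robots with inertia [2], [3]. In an unmapped environment, the barrier has to change as new data arrive. Safari and Hoagg [4] keep a finite window of local barrier functions in a soft maximum and use a homotopy in time to exchange the oldest for the newest. Their closed-form control is safe up to the maximal existence time of the solution, provided that a pointwise feasibility condition holds, namely [4, (A5)]. Necessary and sufficient conditions for that assumption are left open. A more recent method [5] blends Gaussian-process barriers in time and assumes both feasibility and forward completeness.

Critical points of a position constraint are a known difficulty for higher-order CBFs. They are handled by truncation in [6] and by an optimized decay rate in [7], which characterizes pointwise validity in the time-invariant case. In [8], a constraint that is a CBF for the single integrator is converted by backstepping into a CBF for a higher-order system. Topological obstructions to safety appear in [9], [10], where Euler-characteristic arguments yield Brockett-type conditions on the dynamics. However, these results concern a fixed set. They do not say whether one safe set can be turned into another.

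This article asks: *between which two safe sets can a time-varying barrier function interpolate?* We answer this question for the double integrator with compact smooth sets and position-based barriers, under two requirements. A barrier is *sustainable* if every certified state can be kept certified until the final time, with continuous dependence on the initial data. It is *robustly feasible* if the pointwise condition holds on the certified set and survives small perturbations of the barrier. The main results are as follows.

1. A sustainable barrier must satisfy the single-integrator CBF inequality wherever it is positive (Theorem 1). Thus, the kind of condition that is assumed in [8] cannot be avoided here.
2. A barrier is robustly feasible if and only if that inequality is never an equality at a safe critical point (Theorem 2). It may be strictly violated. This settles the open question of [4] for the double integrator, in the robust form and on the certified set.
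3. Sustainable transitions are classified by isotopy, and robustly feasible transitions are classified by concordance (Theorem 3). A slice knot yields two sets in $\mathbb R^3$ with a robustly feasible transition but no sustainable one.

We also apply the methods to the two robot models in [4]. The proofs use classical ideas from differential topology: the decomposition of a critical set behind the Morse–Sard theorem [11], [12], and the relation between functions without critical points and concordances [13], [14].

## II. Notation

The interior and boundary of $\mathcal A$ are $\operatorname{int}\mathcal A$ and $\operatorname{bd}\mathcal A$. Smooth means $C^\infty$. For a function $\zeta(t,q)$, we write $\nabla\zeta$ for the gradient in $q$ and $\mathrm d\zeta$ for the differential in $(t,q)$. A point $(t,q)$ is *critical* if $\nabla\zeta=0$ and *stationary* if $\mathrm d\zeta=0$. For a system $\dot x=f(x)+g(x)u$, the Lie derivatives in $x$ are $L_f$ and $L_g$. An *extended class-$\mathcal K$ function* is a continuous, strictly increasing function on $\mathbb R$ that vanishes at zero.

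## III. Problem Formulation

Except in Section VII, we consider
$$\dot q=p,\qquad \dot p=u, \tag{1}$$
with state $x=(q,p)\in\mathbb R^n\times\mathbb R^n$ and control $u\in\mathbb R^n$. Time is scaled so that $[0,1]$ covers any chosen finite number of perception periods. Let $\psi_0:\mathbb R\times\mathbb R^n\to\mathbb R$, and define
$$\mathcal X\triangleq\{(t,q)\in[0,1]\times\mathbb R^n:\psi_0(t,q)\ge0\},\qquad \mathcal X_+\triangleq\mathcal X\cap\{\psi_0>0\}.$$
We make the following standing assumptions:

- **(H1)** $\psi_0$ is $C^2$, it is constant in $t$ on $(-\infty,0]$ and on $[1,\infty)$, and $\mathcal X$ is compact.
- **(H2)** $[0,1]$ is a finite union of closed intervals $I$ such that $\psi_0$ is smooth on each $I\times\mathbb R^n$.

The soft-maximum barriers in the applications of [4] satisfy (H1) and (H2).

Let $\alpha_0$ be a smooth extended class-$\mathcal K$ function. The higher-order construction is
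$$m\triangleq\partial_t\psi_0+\alpha_0(\psi_0),\qquad \psi_1\triangleq m+\nabla\psi_0\cdot\dot q,\tag{2}$$
and the *certified set* is $\mathcal C(t)\triangleq\{x:\psi_0\ge0,\ \psi_1\ge0\}$. Unless stated otherwise, critical points are those of $\psi_0$. At a critical point, $\psi_1=m$ for every velocity.

**Definition 1.** The barrier $\psi_0$ is *sustainable* if each $t_0\in[0,1]$ and $x_0\in\mathcal C(t_0)$ can be assigned a trajectory $x(\cdot\,;t_0,x_0)$ of the robot on $[t_0,1]$ that starts at $x_0$ and remains in $\mathcal C(t)$, such that $x(t;t_0,x_0)$ is jointly continuous in $(t,t_0,x_0)$.

Any locally Lipschitz feedback that makes $\mathcal C(t)$ forward invariant without finite escape yields such an assignment. Definition 1 also allows controllers with memory or with knowledge of future scans, and it allows trajectories to cross.

Next, consider the following condition:

- **(F)** If $t\in[0,1]$, $x\in\mathcal C(t)$, $\psi_1=0$, and $L_g\psi_1=0$, then $\partial_t\psi_1+L_f\psi_1>0$.

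This is [4, (A5)] restricted to $\mathcal C(t)$, where the boundary of $\{\psi_1\ge0\}$ is read as $\{\psi_1=0\}$, as in the proofs in [4]. It is also the time-varying form of the condition in [7, Lemma 3].

**Definition 2.** The barrier $\psi_0$ is *robustly feasible* if for each compact $K\subset(0,1)\times\mathbb R^n$, there exists $\varepsilon>0$ such that $\psi_0+\zeta$ satisfies (F) for every $C^2$ function $\zeta$ that is supported in $K$ and has $C^2$ norm less than $\varepsilon$.

Both properties depend on $\alpha_0$. The objective is to find all pairs of sets that can be joined by a barrier with either property.

## IV. Two Preliminary Results

Only the values of $\alpha_0$ near the compact set $\psi_0(\mathcal X)\cup\{0\}$ matter, so we may take $\alpha_0$ to be globally Lipschitz. Let $\Phi_t$ be the flow of $\dot y=\alpha_0(y)$, and for $c>0$ define
$$\varphi(t,q)\triangleq\Phi_t(\psi_0(t,q)),\qquad \mathcal Y_c\triangleq\mathcal X\cap\{\varphi\ge c\}.$$
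For example, if $\alpha_0(y)=ay$, then $\varphi=e^{at}\psi_0$. The functions $\varphi$ and $\psi_0$ have the same sign, so $\mathcal Y_c$ is a compact subset of $\mathcal X_+$. Since $\partial_t\Phi_t(y)=\Phi_t'(y)\alpha_0(y)$, it follows that
$$(\partial_t\varphi,\nabla\varphi)=w\,(m,\nabla\psi_0),\qquad w\triangleq\Phi_t'(\psi_0)>0.\tag{3}$$
Thus, $\dot\varphi=w\psi_1$ along trajectories. In addition, (H1) implies that $m>0$ on $\mathcal X_+$ at $t=0$ and at $t=1$.

We will argue by examining the first time at which a condition fails. Since $\mathcal X_+$ is not compact, there need not be a first time, and on $\mathcal Y_c$ the first failure may occur at the edge $\varphi=c$. The next result removes this difficulty. Both results in this section are proved in the Appendix.

**Lemma 1.** Let $\mathcal Z$ be a nonempty, relatively closed subset of $\mathcal X_+$ on which $\nabla\psi_0=0$ and $m\le0$. Then, there exist $(t_*,q_*)\in\mathcal Z$ and $c\in(0,\varphi(t_*,q_*))$ such that $\mathcal Z\cap\mathcal Y_c$ contains no point with $t<t_*$.

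The second result requires only (H1).

**Lemma 2.** Let $c>0$, and let $V$ be a $C^1$ vector field on $\mathbb R\times\mathbb R^n$ whose $t$-component is positive on $\mathcal Y_c$ at $t=0$ and $t=1$. Assume that $\mathrm d\varphi(V)>0$ on $\mathcal Y_c$, except possibly at finitely many strict local minima of $\varphi$. Then, the orbit of every other point of $\mathcal Y_c$ stays in $\mathcal Y_c$ until it reaches $t=1$. The arrival time is finite and depends continuously on the point, and smoothly if $V$ is smooth.

## V. Conditions for Sustainability and Robust Feasibility

The following theorem relates sustainability to the sign of $m$ at critical points. Part (b) uses the minimum-intervention control of [4], which for (1) is
$$u_*=u_{\rm d}+\lambda\nabla\psi_0,\qquad \lambda=\frac{\max\{0,-\omega\}}{d},\qquad d=\|\nabla\psi_0\|^2+\frac{\psi_1^2}{\gamma},\tag{4}$$
where $\omega=\partial_t\psi_1+L_f\psi_1+\nabla\psi_0\cdot u_{\rm d}+\alpha(\psi_1)$. Here, $\gamma>0$, and $\alpha$ is locally Lipschitz and nondecreasing with $\alpha(0)=0$. We assume that the desired control $u_{\rm d}$ is continuous, locally Lipschitz in $x$, and $O(1+\|p\|)$ on $\mathcal X\times\mathbb R^n$.

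**Theorem 1.** Consider (1), where (H1) and (H2) are satisfied.

*(a)* If $\psi_0$ is sustainable, then each point of $\mathcal X_+$ has a relative neighborhood on which, for some $\Lambda>0$,
$$m+\Lambda\|\nabla\psi_0\|\ge0.\tag{5}$$
In particular, $m\ge0$ at every critical point in $\mathcal X_+$.

*(b)* If $m>0$ at every critical point in $\mathcal X$, then $\psi_0$ is sustainable, and (4) provides the required trajectories.

*Proof.* To prove (a), let $\mathcal Z$ be the set of points of $\mathcal X_+$ that have no such neighborhood, and assume for contradiction that it is nonempty. The set $\mathcal Z$ is relatively closed, and $\nabla\psi_0=0$ and $m\le0$ on $\mathcal Z$. Let $(t_*,q_*)$ and $c$ be given by Lemma 1, and note that $t_*>0$. We show that a compact family of assigned trajectories covers a neighborhood of $(t_*,q_*)$.

By Sard's theorem, $\varphi(t_*,\cdot)$ has a regular value $c'\in(c,\varphi(t_*,q_*))$. Define
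$$\mathcal D\triangleq\{q:\varphi(t_*,q)\ge c'\},\qquad \delta\triangleq\operatorname{dist}(q_*,\operatorname{bd}\mathcal D)>0.$$
Let $\bar p(q)$ be a sufficiently large constant multiple of $\nabla\psi_0(t_*,q)$, so that $\psi_1(t_*,q,\bar p(q))>0$ on $\operatorname{bd}\mathcal D$. By compactness and joint continuity, $t_*$ has a closed interval neighborhood $I$ in $[0,1]$, with left endpoint $t_0<t_*$, such that:

- (i) $\{t_0\}\times\mathcal D\subset\mathcal Y_c$;
- (ii) $\psi_1(t_0,q,\bar p(q))>0$ for all $q\in\operatorname{bd}\mathcal D$;
- (iii) for all $q\in\operatorname{bd}\mathcal D$, the trajectory assigned to $(q,\bar p(q))$ at time $t_0$ has position within $\delta/2$ of $q$ throughout $I$.

By (i), the compact set $\{t_0\}\times\mathcal D$ does not meet $\mathcal Z$. Hence, (5) holds on it with one constant $\Lambda_0$. Let $\chi:\mathcal D\to[0,1]$ be continuous, equal to one on $\operatorname{bd}\mathcal D$, and supported where $\psi_1(t_0,q,\bar p(q))>0$. For $j\ge1$, define
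$$p_j(q)\triangleq\chi(q)\bar p(q)+[1-\chi(q)]\frac{\Lambda_0\nabla\psi_0(t_0,q)}{\|\nabla\psi_0(t_0,q)\|+1/j}.$$
These functions are continuous and have a common bound $R$. Since $\psi_1$ is affine in $p$, and $y^2/(y+1/j)\ge y-1/j$ for $y\ge0$, it follows that
$$\psi_1(t_0,q,p_j(q))\ge-\Lambda_0/j\quad\text{on }\mathcal D.\tag{6}$$

Define the compact set $\Gamma\triangleq\{(q,p)\in\mathcal C(t_0):q\in\mathcal D,\ \|p\|\le R\}$. The trajectories assigned to $\Gamma$ at time $t_0$ have speeds bounded by some $\Lambda$. Fix $t\in I$ and $q'$ with $\|q'-q_*\|<\delta/2$. Let $P:\Gamma\to\mathbb R^n$ give the position at time $t$, and extend $P$ continuously to $\mathbb R^{2n}$ by Tietze's theorem.

By (iii), the map $q\mapsto P(q,p_j(q))$ moves points of $\operatorname{bd}\mathcal D$ by less than $\operatorname{dist}(q',\operatorname{bd}\mathcal D)$. Thus, it has Brouwer degree one at $q'$, and $P(q_j,p_j(q_j))=q'$ for some $q_j\in\mathcal D$. A subsequence of $(q_j,p_j(q_j))$ converges, and (6) implies that the limit is in $\Gamma$. Therefore, a trajectory assigned to $\Gamma$ is at $q'$ at time $t$. Along it, $\psi_1\ge0$ and $\|p\|\le\Lambda$, which yields (5) at $(t,q')$. These points form a relative neighborhood of $(t_*,q_*)$, which contradicts $(t_*,q_*)\in\mathcal Z$.

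To prove (b), note that $d>0$ on $\mathcal X\times\mathbb R^n$, so $u_*$ is locally Lipschitz in $x$ near this set. Since $\omega+\lambda d\ge0$, closed-loop solutions satisfy
$$\dot\psi_1\ge-\alpha(\psi_1)-\lambda\psi_1^2/\gamma.$$
Hence, $\psi_1$ remains nonnegative, $\varphi$ is nondecreasing, and a solution that starts in $\mathcal C(t_0)$ remains in $\mathcal C(t)$ while it exists.

It remains to bound $p$. On $\mathcal C(t)$, we have $\max\{0,-\omega\}=O(1+\|p\|^2)$. By compactness, there exists $\delta_0>0$ such that $\max\{m,\|\nabla\psi_0\|\}\ge\delta_0$ on $\mathcal X$. If $\nabla\psi_0\cdot p>0$, then $\psi_1>m$, so $\psi_1\ge\delta_0$ or $\|\nabla\psi_0\|\ge\delta_0$. In this case, $d\ge\delta_1(1+\psi_1^2)$ for a constant $\delta_1>0$, and
$$\lambda\nabla\psi_0\cdot p=\lambda(\psi_1-m)=O(1+\|p\|^2).$$
If $\nabla\psi_0\cdot p\le0$, then the left-hand side is nonpositive. Thus, $p\cdot u_*$ is bounded above by a constant multiple of $1+\|p\|^2$, and Grönwall's inequality excludes finite escape. Continuous dependence on the initial data confirms (b). $\square$

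Inequality (5) is the CBF inequality for $\dot q=u$ with $\|u\|\le\Lambda$. It puts a lower limit on $\alpha_0$ even though the acceleration is unconstrained.

The next result shows that robust feasibility does not detect the sign of $m$.

**Theorem 2.** Consider (1), where (H1) is satisfied. Then, $\psi_0$ is robustly feasible if and only if $m\ne0$ at every critical point in $\mathcal X$, that is, if and only if $\varphi$ has no stationary point in $\mathcal X$.

*Proof.* Since $L_g\psi_1=\nabla\psi_0^{\rm T}$, the premise of (F) holds exactly at the stationary points of $\varphi$ in $\mathcal X$, with $p$ arbitrary. If there are none, then $|m|+\|\nabla\psi_0\|+\max\{0,-\psi_0\}$ is positive on $[0,1]\times\mathbb R^n$. This persists under small perturbations supported in a given compact set, which proves sufficiency.

To prove necessity, let $z=(t,q)\in\mathcal X$ be stationary for $\varphi$. Differentiating $\dot\varphi=w\psi_1$ along the line through $z$ with direction $(1,p)$ shows that the Hessian of $\varphi$ at $z$ takes the value $w(\partial_t\psi_1+L_f\psi_1)$ on $(1,p)$. Thus, (F) implies that this Hessian is positive semidefinite. It also implies that $0<t<1$, because at $t\in\{0,1\}$ the value for $p=0$ is zero by (H1). Hence, the stationary points in $\mathcal X$ have a compact neighborhood $K\subset(0,1)\times\mathbb R^n$.

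Assume for contradiction that such a point $z$ exists. Add to $\varphi$ a small positive multiple of $1+\|\cdot-z\|^2$, cut off near $z$. Then, $z$ is a nondegenerate local minimum with $\varphi(z)>0$. Fix $c\in(0,\varphi(z))$. By smoothing and the density of Morse functions, a further perturbation makes all stationary points in $\mathcal Y_c$ nondegenerate, while a local minimum with $\varphi>c$ persists near $z$.

Both perturbations can be supported in $K$ and made arbitrarily small in $C^2$. The same is true of the resulting perturbation of $\psi_0=\Phi_{-t}(\varphi)$, so (F) still holds. Therefore, all of the finitely many stationary points in $\mathcal Y_c$ are strict local minima.

Let $\Sigma\subset\mathcal Y_c$ be a small $n$-sphere around the persisting minimum on which $\varphi$ is constant. Apply Lemma 2 with $V=(\partial_t\varphi,\nabla\varphi)$. Following orbits defines a continuous map from $\Sigma$ to $\{1\}\times\mathbb R^n$. This map is injective because $\varphi$ increases strictly along orbits. By the Borsuk–Ulam theorem, no continuous map from an $n$-sphere to $\mathbb R^n$ is injective, which is a contradiction. $\square$

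The following example shows that the difference between Theorems 1 and 2 arises for the convex combination used in [4].

**Example 1.** Let $y\triangleq\|q\|^2$, $\alpha_0(\psi_0)=a\psi_0$, and
$$b_0=1-y/4,\qquad b_1=1-y-4y(y-2)^2,\qquad \psi_0=(1-\eta)b_0+\eta b_1,$$
where $\eta(t)=10t^3-15t^4+6t^5$ on $[0,1]$. At $q=0$, we have $m=a>0$. Both $b_0$ and $b_1$ have negative $y$-derivative for $y\le2/3$, and $b_1\ge0$ implies $y\le1/5$. Thus, the other critical points in $\mathcal X$ form a compact set on which $0<t<1$ and $b_0>b_1$. For small $a>0$, it follows that $m=-\dot\eta(b_0-b_1)+a\psi_0<0$ on this set. By Theorem 2, $\psi_0$ is robustly feasible.

However, when $\eta=1/4$, we have $\psi_0=-7/16$ at $y=1$ and $\psi_0=1/8$ at $y=2$. Since $\psi_0$ is nonincreasing in $t$, the outer shell stays cut off, and it disappears before $t=1$. No control keeps the certified states over this shell certified, and these states contain a nonempty open set. As in the proof of Theorem 1(b), the control (4) keeps them certified while the solution exists. Hence, their speed becomes unbounded in finite time. $\square$

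## VI. Classification of Transitions

Let $\Omega\subseteq\mathbb R^n$ be open; it models the free space. Let $b_A,b_B:\mathbb R^n\to\mathbb R$ be smooth with zero as a regular value, and assume that $A\triangleq\{b_A\ge0\}$ and $B\triangleq\{b_B\ge0\}$ are nonempty compact subsets of $\Omega$.

A *transition* is a smooth $\psi_0$ that equals $b_A$ for $t$ in a neighborhood of $(-\infty,0]$, equals $b_B$ for $t$ in a neighborhood of $[1,\infty)$, and for which $\mathcal X$ is a compact subset of $[0,1]\times\Omega$.

**Definition 3.** The set $A$ is *concordant into* $B$ in $\Omega$ if there is a smooth embedding $E:[0,1]\times A\to[0,1]\times\Omega$ that maps $(0,1)\times A$ into $(0,1)\times\Omega$ and satisfies
$$E(s,q)=(s,q)\ \text{ for $s$ near }0,\qquad E(s,q)=(s,\iota(q))\ \text{ for $s$ near }1,$$
where $\iota(A)\subset\operatorname{int}B$. If $E$ can be chosen so that its first component is $s$ everywhere, then $A$ is *isotopic into* $B$ in $\Omega$.

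An isotopy deforms $A$ without tearing it or passing it through itself. A concordance may also fold backward in time. The following theorem is the main result.

**Theorem 3.** Consider (1), with $\Omega$, $b_A$, and $b_B$ as above.

*(a)* There exists a transition that is sustainable for some $\alpha_0$ if and only if $A$ is isotopic into $B$ in $\Omega$.

*(b)* There exists a transition that is robustly feasible for some $\alpha_0$ if and only if $A$ is concordant into $B$ in $\Omega$.

In either case, if such a transition exists, then one exists with $\alpha_0(y)=ay$ for every sufficiently large $a$.

*Proof.* First, we prove necessity. Choose $c>0$ such that $b_A$ has no critical value in $[0,c]$. Flowing along $\nabla b_A$ gives an isotopy within $A$ from $A$ onto $A_c\triangleq\{b_A\ge c\}$, which is the slice of $\mathcal Y_c$ at $t=0$. Thus, it suffices to construct $E$ on $[0,1]\times A_c$. Let $\chi(t)\in[0,1]$ be smooth, zero near $t=0$ and $t=1$, and equal to one outside the two end intervals on which $\psi_0$ is constant in $t$. Then, $m>0$ at the points of $\mathcal Y_c$ where $\chi<1$.

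For (a), Theorem 1 implies that $m\ge0$ at the critical points in $\mathcal X_+$. Replace $\alpha_0(y)$ by $\alpha_0(y)+y$, which makes this inequality strict, and redefine $m$, $\varphi$, and $\mathcal Y_c$ accordingly. By compactness, for large $\Lambda$, the field $V=(1,\chi\Lambda\nabla\psi_0)$ satisfies
$$\mathrm d\varphi(V)=w\left(m+\chi\Lambda\|\nabla\psi_0\|^2\right)>0\quad\text{on }\mathcal Y_c.$$
By Lemma 2, its flow carries $\{0\}\times A_c$ within $\mathcal Y_c$ into $\{1\}\times\operatorname{int}B$. Since its $t$-component is one, this flow is an isotopy.

For (b), Theorem 2 implies that $V=(\chi m+1-\chi,\ \chi\nabla\psi_0)$ satisfies
$$\mathrm d\varphi(V)=w\left[\chi(m^2+\|\nabla\psi_0\|^2)+(1-\chi)m\right]>0\quad\text{on }\mathcal Y_c.$$
By Lemma 2, the orbit of $(0,q)$, where $q\in A_c$, reaches $\{1\}\times\operatorname{int}B$ at a smooth time $\tau(q)>0$. These orbits are disjoint, injective, and transverse to $t=0$. Reparameterize them by $s\in[0,1]$, smoothly in $q$, so that the flow time is $s$ near $s=0$ and $\tau(q)-1+s$ near $s=1$. Since $V=(1,0)$ near both ends, the result is a concordance.

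Next, we prove sufficiency. Let $\alpha_0(y)=ay$. We first transport $A$ to $\iota(A)$ and then enlarge $\iota(A)$ to $B$.

For the first stage, rescale $E$ so that both $s$ and $t$ range over $[0,1/2]$, and let $\mathcal E$ be its image. Regard $s$ as a function on $\mathcal E$, and define $h$ on $\mathcal E$ by $h(E(s,q))\triangleq b_A(q)$. On the lateral boundary of $\mathcal E$, we have $h=0$ and $\mathrm dh\ne0$. Thus, a partition of unity extends $h$ and $s$ smoothly to $[0,1/2]\times\mathbb R^n$ with $h<0$ outside $\mathcal E$. The product form of $E$ near the ends lets us require that $s=t$ near both ends, that $h=b_A$ near $t=0$, and that $h$ equals a time-independent function $b'$ near $t=1/2$. Define
$$\psi_0\triangleq e^{a(s-t)}h,\qquad t\in[0,1/2].$$
Then, $\varphi(E(s,q))=e^{as}b_A(q)$. The $s$-derivative of this function is positive where $b_A>0$, and its $q$-derivative is nonzero where $b_A=0$. Hence, $m\ne0$ at all critical points in $\mathcal E$. If $E$ is an isotopy, then these critical points correspond to critical points of $b_A$, and at each of them $\partial_t\varphi=a\varphi>0$. These conclusions hold for every $a>0$.

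For the second stage, note that $b'$ does not depend on $a$, that zero is a regular value of $b'$, and that $\{b'\ge0\}=\iota(A)\subset\operatorname{int}B$. Let $\eta$ be smooth, zero near $t=1/2$, one near $t=1$, and such that $\dot\eta>0$ wherever $0<\eta<1$. Define
$$\psi_0\triangleq(1-\eta)b'+\eta b_B,\qquad t\in[1/2,1].$$
The zero-superlevel sets of this function lie in $B$. If $\psi_0=0$ and $\eta\in\{0,1\}$, then $\nabla\psi_0\ne0$. If $\psi_0=0$ and $0<\eta<1$, then $b'<0<b_B$, so $\partial_t\psi_0>0$. Therefore, $\psi_0$ is positive on the compact set of second-stage critical points in $\mathcal X$ at which $\partial_t\psi_0\le0$. For all large $a$, it follows that $m>0$ at every second-stage critical point in $\mathcal X$.

The two stages join to form a transition. Theorem 1(b) confirms (a), and Theorem 2 confirms (b). $\square$

The next example shows that the two classifications differ.

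**Example 2.** Let $\Omega\subset\mathbb R^3$ be an open unknotted solid torus, and let $A$ be a thin tube around its core. Tie a square knot in the core inside a small ball, and let $B$ be a thin tube around the resulting curve.

The square knot is smoothly slice [15], so the knotted arc is concordant in the ball to the straight arc, with its ends fixed. This gives an annulus in $[0,1]\times\Omega$ that joins the two curves. After $A$ is shrunk, a tubular neighborhood of the annulus is a concordance of $A$ into $B$.

On the other hand, an isotopy of $A$ into $B$ would take the core to an unknotted curve $J\subset\operatorname{int}B$. Since $H_1(B)\to H_1(\Omega)$ is an isomorphism, $J$ would have winding number one in $B$. Schubert's inequality [16] states that a knot with winding number $\ell$ in a solid torus whose core has genus $g$ has genus at least $|\ell|g$. The square knot has genus two, so $J$ cannot be unknotted.

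Thus, $A$ and $B$ are joined by a robustly feasible transition, but no transition between them is sustainable for any $\alpha_0$. $\square$

## VII. Application to a Ground Robot

The ground robot in [4] is
$$\dot q=v\,\hat e(\theta),\qquad \dot v=u_1,\qquad\dot\theta=u_2,\tag{7}$$
where $q\in\mathbb R^2$, $v\in\mathbb R$, $\theta$ is taken modulo $2\pi$, and $\hat e(\theta)\triangleq(\cos\theta,\sin\theta)$. Equation (2) and Definition 1 apply without change. The next result shows that a sustainable barrier for this robot cannot discard any position.

**Theorem 4.** Consider (7), where (H1) and (H2) are satisfied. If $\psi_0$ is sustainable, then $m\ge0$ on all of $\mathcal X_+$. Consequently, if $\psi_0(t_0,q)>0$, then $\psi_0(t,q)>0$ for all $t\ge t_0$.

*Proof.* We first prove the following claim. Let $c>0$ and $t_*\in(0,1]$, and define $\mathcal U\triangleq\mathcal X\cap\{\varphi>c,\ t<t_*\}$. If $m\ge0$ at the critical points in $\mathcal U$, then $m\ge0$ on $\mathcal U$.

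Let $(t,q)\in\mathcal U$ satisfy $m(t,q)\ge0$. The rest states $(q,0,\theta)$ form a loop in $\mathcal C(t)$. By joint continuity, their speeds at time $t+s$ tend to zero uniformly as $s\downarrow0$. Thus, their positions at that time lie in a closed disk $\mathcal D_s$ centered at $q$ with radius $o(s)$. Their headings form a loop of degree one.

Let $s$ be small enough that $\{t+s\}\times\mathcal D_s\subset\mathcal U$, and suppose that $m(t+s,\cdot)<0$ on $\mathcal D_s$. Then, $\nabla\psi_0(t+s,\cdot)$ has no zero on $\mathcal D_s$, so its direction has degree zero along the loop of positions. In addition, $\psi_1\ge0$ implies that $\nabla\psi_0\cdot\hat e(\theta)\neq0$ along the loop. Hence, the headings have degree zero, which is a contradiction.

Therefore, $m(t+s,\cdot)\ge0$ somewhere in $\mathcal D_s$. This shows that $(1,0)$ belongs to the contingent cone of the locally closed set $\mathcal U\cap\{m\ge0\}$ at each of its points. By Nagumo's theorem [17], the inequality $m\ge0$ propagates forward along every segment $[t_0,t_1]\times\{q\}\subset\mathcal U$.

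Now, suppose that $m(t_1,q)<0$ at a point of $\mathcal U$. Then, $m<0$ on the maximal such segment that ends at $(t_1,q)$. By (3), $\varphi$ increases as we move backward along this segment, so the segment reaches $t=0$. Since $m>0$ there, this is a contradiction, which proves the claim.

Next, let $\mathcal Z$ be the closure in $\mathcal X_+$ of the set of critical points with $m<0$. Assume for contradiction that $\mathcal Z$ is nonempty, and let $(t_*,q_*)$ and $c$ be given by Lemma 1. Note that $t_*>0$. The claim and continuity imply that $m\ge0$ near $(t_*,q_*)$ for $t\le t_*$.

In particular, the states $(q,0,0)$ are in $\mathcal C(t_*)$ for all $q$ in a small disk centered at $q_*$. By Brouwer degree, the positions of their assigned trajectories cover a fixed smaller disk at all times slightly later than $t_*$. At each covered critical point, $m=\psi_1\ge0$. Hence, no critical point near $(t_*,q_*)$ has $m<0$, which contradicts $(t_*,q_*)\in\mathcal Z$.

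Thus, $\mathcal Z$ is empty. The claim with $t_*=1$ and arbitrary $c>0$ yields $m\ge0$ on $\mathcal X_+$. Finally, (3) implies that $\varphi(\cdot,q)$ is nondecreasing while it is positive. $\square$

## VIII. Application to a Quadrotor Aerial Vehicle

The quadrotor control in [4] is designed with the model (1). The following consequence of Theorems 1 and 2 gives an obstruction that is easy to check.

**Corollary 1.** Consider (1), where (H1) and (H2) are satisfied. If $\psi_0$ is sustainable or robustly feasible, then every loop in $\mathcal X_+$ is homotopic within $\mathcal X_+$ to a loop in the slice $t=1$.

*Proof.* If $\psi_0$ is robustly feasible, then $\varphi$ has no stationary point in $\mathcal X_+$. If $\psi_0$ is sustainable, then the same holds after $\alpha_0(y)$ is replaced by $\alpha_0(y)+y$. The loop lies in some $\mathcal Y_c$, and Lemma 2 with $V=(\partial_t\varphi,\nabla\varphi)$ provides the homotopy. $\square$

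Thus, once such a barrier's positive set encircles a fixed obstacle, it must encircle that obstacle at every later sample time. The next example shows that the obstruction can arise even if no single scan encircles the obstacle.

**Example 3.** Consider flight at constant altitude ($n=2$) past a thin pole at the origin, with one LiDAR return per scan. We use the planar scan model and parameters of [4]: detection radius $5$, margins $0.15$, and soft-minimum parameter $30$. A scan from $q_{\rm L}=(-\frac12,-\frac12)$ yields
$$b_{\rm L}=-\tfrac1{30}\log\left(e^{-30\beta}+e^{-30\sigma}\right),$$
where
$$\beta=4.85^2-\|q-q_{\rm L}\|^2,\qquad \sigma=\frac{(\xi-\ell)^2}{(\ell+0.15)^2}+\frac{\|q\|^2-\xi^2}{(\ell+0.15)^2-\ell^2}-1,$$
$\xi=q\cdot(1,1)/\sqrt2$, and $\ell=(5-1/\sqrt2)/2$. A scan from $(\frac12,-\frac12)$ yields the mirror image $b_{\rm R}$.

On the left half of the circle $\|q\|=2$, we have $\beta>16$ and $\xi\in[-2,\sqrt2]$. On this circle, $\sigma$ is concave in $\xi$, and it exceeds $2$ at both ends of this interval. Hence, $b_{\rm L}>0$ on the closed left semicircle, and $b_{\rm R}>0$ on the closed right semicircle. Both functions are negative at the origin. Moreover, $b_{\rm R}<0$ on the ray from the origin in the direction $(-1,1)$, because each point of the ray is inside the shadow ellipse or outside the detection disk.

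Let $\psi_0$ satisfy (H1) and (H2), start at $b_{\rm L}$, end at $b_{\rm R}$, and satisfy
$$\min\{b_{\rm L},b_{\rm R}\}\le\psi_0\le\max\{b_{\rm L},b_{\rm R}\}.\tag{8}$$
Consider the loop formed by the left semicircle at $t=0$, the segments $[0,1]\times\{(0,\pm2)\}$, and the right semicircle at $t=1$. It lies in $\mathcal X_+$ and winds once around the line $q=0$, which $\mathcal X_+$ avoids. Every loop in the slice $t=1$ avoids the ray and has winding number zero. By Corollary 1, $\psi_0$ is neither sustainable nor robustly feasible, for any $\alpha_0$.

Both compositions proposed in [4] satisfy (8) when a window of scans $b_{\rm L}$ is replaced by scans $b_{\rm R}$. This holds for every window length, soft-maximum parameter, and homotopy profile that satisfies (H2). $\square$

## IX. Concluding Remarks

For the double integrator with compact smooth sets, isotopy determines which position-based barrier transitions can be sustained, whereas robust pointwise feasibility detects only concordance. The negative results do not contradict the safety theorem in [4], which is conditional on feasibility and holds up to the maximal existence time. They also concern the whole certified set, so they do not imply that a particular trajectory fails.

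Several questions remain. Theorem 1 does not decide the sustainability of every individual barrier, because its two conditions differ at critical points where $m=0$ or $\psi_0=0$. This gap does not affect Theorem 3. We have not classified transitions for relative degree three or higher, for barriers $\psi_0$ that depend on velocity, or for bounded inputs.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Assume for contradiction that the conclusion is false. Let $c_1$ be the value of $\varphi$ at some point of $\mathcal Z$. For each $c\in(0,c_1]$, let $z_c=(t_c,q_c)$ be an earliest point of the nonempty compact set $\mathcal Z\cap\mathcal Y_c$. By assumption, every earliest point of this set has $\varphi=c$. Thus,
$$\varphi(z_c)=c,\qquad t_c\text{ is strictly increasing in }c.\tag{9}$$
After finitely many $c$ are discarded, (H2) implies that all $z_c$ lie in an open set on which $\varphi$ is smooth.

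We use the following fact. If $G$ is a smooth vector-valued map on a manifold, then there are countably many submanifolds $M_i$ such that each zero of $G$ is a point of some $M_i$ at which $G|_{M_i}$ vanishes to infinite order. To see this, use induction on the dimension, the case of dimension zero being trivial. The manifold itself accounts for the zeros of infinite order. At a zero of finite order, in one of countably many charts, some partial derivative $H$ of a component of $G$ (possibly of order zero) satisfies $H=0$ and $\mathrm dH\ne0$. The induction hypothesis applies to each of the countably many hypersurfaces $\{H=0,\ \mathrm dH\ne0\}$.

Apply this fact to $G=\nabla\varphi$, and assign such an $M_i$ to each $z_c$. By Sard's theorem, almost every $c$ is a regular value of all the functions $\varphi|_{M_i}$. For these $c$, the differential of $\varphi|_{M_i}$ at $z_c$ is nonzero and equals $\partial_t\varphi\,\mathrm dt|_{M_i}$. Since $m\le0$ on $\mathcal Z$, it follows that $\partial_t\varphi(z_c)<0$ and that $M_i$ has coordinates $(t,y)$ near $z_c$. In these coordinates, the $t$-derivative of $\varphi$ is negative near $z_c$. The $y$-derivative is $\nabla\varphi\cdot\partial q/\partial y$, which vanishes to infinite order at $z_c$.

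By countability, there is one closed coordinate cube, of dimension $\ell\ge1$ and in one $M_i$, with the following two properties. First, $\varphi$ is decreasing in $t$ on the cube. Second, the set of remaining $c$ for which $z_c$ is assigned to $M_i$ and lies in the cube has outer measure $\mu>0$.

Divide the cube into $j^\ell$ equal subcubes. One of them contains two such points $z_c=(t_c,y)$ and $z_{c'}=(t_{c'},y')$ with $c'-c\ge\mu j^{-\ell}/2$. By (9), $t_{c'}>t_c$. Hence, Taylor's theorem in $y$ at $z_c$ yields
$$\tfrac12\mu j^{-\ell}\le\varphi(t_{c'},y')-\varphi(t_c,y)\le\varphi(t_c,y')-\varphi(t_c,y)\le Cj^{-\ell-1},$$
where $C$ depends only on $\varphi$ and the cube. This is a contradiction for large $j$. $\square$

*Proof of Lemma 2.* Since $\varphi$ increases strictly along the orbit, the orbit can neither reach nor accumulate at a strict local minimum. It cannot leave $\mathcal Y_c$ through $\varphi=c$ or through $t=0$. If it never reached $t=1$, then it would exist for all positive flow times, and $\mathrm d\varphi(V)$ would have a positive lower bound on its compact closure. Thus, $\varphi$ would be unbounded on $\mathcal Y_c$, which is impossible. Since the orbit crosses $t=1$ transversely, the implicit function theorem gives the regularity of the arrival time. $\square$

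## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Contr.*, vol. 62, pp. 3861–3876, 2017.

[2] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *Proc. Amer. Contr. Conf.*, pp. 322–328, 2016.

[3] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Contr.*, vol. 67, pp. 3655–3662, 2022.

[4] A. Safari and J. B. Hoagg, "Time-varying soft-maximum barrier functions for safety in unmapped and dynamic environments," arXiv:2409.01458, 2024.

[5] D. Zarabini, S. Di Gregorio, and G. Notarstefano, "Distance-certified safe control in unknown environments via spatio-temporal composition of Gaussian processes," arXiv:2611.19025, 2026.

[6] X. Tan, W. S. Cortez, and D. V. Dimarogonas, "High-order barrier functions: Robustness, safety, and performance-critical control," *IEEE Trans. Autom. Contr.*, vol. 67, pp. 3021–3028, 2022.

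[7] P. Ong, M. H. Cohen, T. G. Molnar, and A. D. Ames, "On the properties of optimal-decay control barrier functions," arXiv:2507.12717, 2025.

[8] M. H. Cohen, R. K. Cosner, and A. D. Ames, "Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems," arXiv:2406.02709, 2024.

[9] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[10] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[11] A. P. Morse, "The behavior of a function on its critical set," *Ann. of Math.*, vol. 40, pp. 62–70, 1939.

[12] A. Sard, "The measure of the critical values of differentiable maps," *Bull. Amer. Math. Soc.*, vol. 48, pp. 883–890, 1942.

[13] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

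[14] J. Cerf, "La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie," *Publ. Math. IHÉS*, vol. 39, pp. 5–173, 1970.

[15] R. H. Fox and J. W. Milnor, "Singularities of 2-spheres in 4-space and cobordism of knots," *Osaka J. Math.*, vol. 3, pp. 257–267, 1966.

[16] H. Schubert, "Knoten und Vollringe," *Acta Math.*, vol. 90, pp. 131–286, 1953.

[17] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.
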